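# Tight logarithmic bounds for preemptive scheduling on unreliable parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive scheduling, with migration and without release dates, on $m$ parallel machines that change speed and break down. The objective is the weighted sum of completion times. For given machine behavior we design a randomized $O(\log m)$-approximation algorithm. Its ratio depends neither on the number of jobs nor on the number of breakdowns, and it extends to job-dependent nondecreasing cost functions. We also show that achieving ratio $(1-\varepsilon)\ln m$ is NP-hard, already for weighted completion times on identical machines that are either up or down. This determines the approximability of the problem up to a constant factor.

For unknown machine behavior we compute one order in which the jobs are to be delivered. Under every behavior, some schedule that keeps this order, chosen with knowledge of the behavior, costs at most $8\lceil\log_2 m\rceil+20$ times the optimum. No order, not even a random one, guarantees a factor below $\frac18\log_2 m$.

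## 1 Introduction

The capacity of a pool of machines rarely stays constant. Machines are taken out for maintenance, lent to other users, or slowed down. For a single machine the effect on the weighted sum of completion times is well understood. Marchetti-Spaccamela, Megow, Skutella, and Stougie [10] found one job sequence that is within a factor 4 of optimal under every machine behavior. This also answered the long-standing question whether the offline problem, in which the breakdowns are given, has a constant approximation. They observed that on two machines no prefixed sequence has a bounded ratio. In this paper we settle the offline question for parallel machines with preemption and migration, and we determine the price of fixing in advance the order in which jobs are delivered.

More precisely, there is a set $J$ of $n$ jobs with sizes $p_j>0$ and weights $w_j>0$, all available at time 0. Each of $m$ machines has a nonnegative, piecewise constant speed function that does not depend on the job. After the last breakpoint some machine has positive speed. We call this explicitly listed data the *machine behavior*. A job may be interrupted and resumed on any machine, but it cannot use two machines at once. We minimize $\sum_j w_jC_j$ or, more generally, $\sum_j f_j(C_j)$ for nondecreasing functions $f_j\ge 0$. We write $\log$ for the binary logarithm and read $O(\log m)$ as $O(1)$ when $m=1$.

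Our main result is that the offline problem has approximation threshold $\Theta(\log m)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In Section 4 we give a randomized $O(\log m)$-approximation algorithm for every machine behavior. It handles general cost functions, provided that they can be inverted efficiently. In particular, the ratio is constant for every fixed number of machines. In Section 3 we show that ratio $(1-\varepsilon)\ln m$ is NP-hard for $\sum_j w_jC_j$ on identical machines with non-availability periods. The reduction uses exponentially large numbers and periods in which all machines are down.

In Section 2 we consider a job owner who must announce a *delivery order* before the machine behavior is known. A job is delivered, and its cost is incurred, once it and all its predecessors in the order are finished. The processing itself may be planned with knowledge of the behavior. On one machine it is best to process the jobs in the announced order, so this is exactly the model of [10]. On $m$ machines we construct an order that loses a factor $O(\log m)$ for $\sum_j w_jC_j$, and Section 3 contains a matching lower bound. Unlike on one machine, a good order does not solve the offline problem: our hardness result holds even if a near-optimal order is given.

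The difficulty in the offline problem is that no processing time may be lost, since the smallest delay can push a job beyond a long breakdown. We therefore choose deadlines and must satisfy all cut conditions of a flow network exactly. With a constant number of identical machines only polynomially many cuts matter. With varying capacity we face exponentially many, and a direct union bound fails. From a fractional solution we construct a single chain of cuts. We then show that every other cut has slack proportional to its distance from the chain, and that this slack pays for the rounding error. Finally, from any point in time the relevant part of the chain is governed by only $3m$ jobs, which removes the dependence on $n$.

Scheduling with limited machine availability is surveyed by Schmidt [14]. On one machine, Epstein et al. [8] showed that the robust ratios 4 and $e$ of [10] are best possible, and Megow and Verschae [11] gave an offline PTAS. There is also a PTAS for parallel machines of constant speeds [6]. Thus the logarithmic hardness needs both parallelism and varying capacity. Albers and Schmidt [1] studied the makespan on parallel machines with unexpected breakdowns. For general cost functions on identical machines that are always available, Moseley [12] obtained ratio $O(\log\log nP)$, where $P$ is the ratio of the largest to the smallest job size, and Bansal and Batra [2] obtained a constant. We know of no published logarithmic guarantee for arbitrary availability, even for $\sum_j w_jC_j$.

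Several of our tools come from this literature. The delivery order uses the doubling of weight bounds from [10]. Our linear program consists of knapsack-cover inequalities [5], which were applied to these cuts in [12]. The view of deadlines as rectangles follows [4, 2], and we use a multi-cover theorem of Bansal and Pruhs [3]. Sampling followed by a rare repair is in the spirit of [15], and sweeping through jobs by deadline goes back to feasibility algorithms such as [13].

## 2 A robust delivery order

We first describe which deadlines can be met. Fix times $0=\tau_0<\tau_1<\dots$ that include all deadlines under consideration. Let $\nu_k(\tau)$ be the $k$-th largest speed at time $\tau$, with $\nu_{m+1}=0$. For each interval $[\tau_{i-1},\tau_i]$ and each $k\le m$, create a *slot* $s$ of *width* $m_s=k$ and *length*
$$\ell_s=\int_{\tau_{i-1}}^{\tau_i}(\nu_k-\nu_{k+1})\,d\tau .$$
Discard slots of length zero and number the others $1,\dots,T$, interval by interval. We identify a deadline $\tau_i$ with the number of slots belonging to $[0,\tau_i]$. A job with deadline $C_j$ is *alive* in the slots $s\le C_j$. For a set $S$ of slots, $\ell(S)$ is its total length and $S(t):=\ell(S\cap\{1,\dots,t\})$. For a set $A$ of jobs, $p(A)$ and $w(A)$ are its total size and weight.

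**Lemma 1.** *Deadlines $C$ can be met if and only if, for all sets $A$ of jobs and $S$ of slots,*
$$p(A)\le\sum_{j\in A}S(C_j)+\sum_{s\notin S}m_s\ell_s. \tag{1}$$
*Equivalently, for all $A\subseteq J$,*
$$p(A)\le\sum_s\ell_s\min\{m_s,\ |\{j\in A: C_j\ge s\}|\}. \tag{2}$$
*In that case a schedule can be found in polynomial time.*

*Proof.* Minimizing over $S$ turns (1) into (2). Condition (2) does not change when intervals are subdivided, so we may assume constant speeds within each interval. Let job $j$ send at most $\ell_s$ units of flow to each slot $s\le C_j$, and let slot $s$ absorb at most $m_s\ell_s$. Federgruen and Groenevelt [9] showed that the amounts of work that can be routed through the slots of an interval are exactly those that can be scheduled in it, and that such a schedule can be constructed efficiently. Now (1) is the max-flow min-cut condition. □

Define the *deficit* of $S$ as
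$$\operatorname{def}_C(S):=\sum_j(p_j-S(C_j))^+-\sum_{s\notin S}m_s\ell_s .$$
By (1), $C$ is feasible if and only if no deficit is positive.

The *trace* of $S$ consists of the points $(s,y)$ with $s\in S$ and $S(s-1)<y\le S(s)$. We call $y$ the *height* of the point and write
$$\int_S F:=\sum_{s\in S}\int_{S(s-1)}^{S(s)}F(s,y)\,dy .$$
If $N_C(s,y)$ counts the jobs with $C_j\ge s$ and $p_j\ge y$, then
$$\operatorname{def}_C(S)=p(J)-\int_S N_C-\sum_{s\notin S}m_s\ell_s. \tag{3}$$

Scale the weights so that $w_j\ge1$, and let $r=\lceil\log m\rceil$. A job is *$i$-light* if $w_j\le2^{i-r}$.

**Algorithm R:** For $i=0,\dots,\lceil\log w(J)\rceil$, let $J_i$ be the union of the following sets. Whenever too few jobs are eligible, take all of them.

1. For each $h=0,\dots,r-1$, the $2^{h+1}$ largest jobs with weight in $(2^{i-h-1},2^{i-h}]$.
2. The set $L_i$ obtained by taking $i$-light jobs in order of nonincreasing size until their weight reaches $2^{i+1}$.
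3. The set $D_i$ obtained by taking further $i$-light jobs in order of nonincreasing $p_j/w_j$ until their weight reaches $2^i$.

Put $R_i=J_0\cup\dots\cup J_i$. The last of these sets is $J$. Output an order in which every $R_i$ is a suffix.

**Theorem 1.** *For every behavior of $m$ machines there is a schedule that delivers the jobs in the order of Algorithm R and whose weighted sum of delivery times is at most $8\lceil\log m\rceil+20$ times the optimal value of $\sum_j w_jC_j$.*

*Proof.* Take an optimal schedule with completion times $C$, and let $W(\tau)$ be its unfinished weight at time $\tau$. Define deadlines $C'$ so that the jobs with deadline after $\tau$ are $R_{\lceil\log W(\tau)\rceil}$ when $W(\tau)>0$, and none otherwise. These deadlines are nondecreasing along the order. Since $w(J_i)\le(2r+5)2^i$, the weight with deadline after $\tau$ is at most $4(2r+5)W(\tau)$. Integrating over $\tau$ gives the cost bound. It remains to show that $C'$ is feasible.

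Suppose not. Among the pairs $(A,S)$ that violate (1) for $C'$ by the largest amount, choose one with $S$ minimal. Then $A$ contains every job with $p_j>S(C'_j)$, and fewer than $m$ jobs of $A$ are alive in any slot of $S$. We prove $\int_SN_{C'}\ge\int_SN_C$, which contradicts the feasibility of $C$ by (3). We may assume $S\ne\emptyset$.

Let $y_i$ be the smallest size in $L_i$ if $w(L_i)\ge2^{i+1}$, and let $y_i=0$ otherwise. Every $i$-light job larger than $y_i$ belongs to $L_i$. A set $U$ with $w(U)\le2^i$ has the following properties.

- (a) In each weight class of Step 1 and for each $y$, $R_i$ has at least as many jobs of size at least $y$ as $U$.
- (b) If $y_i>0$, then $L_i\setminus U$ has weight at least $2^i$ and hence contains at least $m$ jobs.
- (c) The $i$-light jobs of $U\setminus L_i$ have total size at most $p(D_i)$.

Let $U_s=\{j:C_j\ge s\}$ and $i(s)=\lceil\log w(U_s)\rceil$. Let $s_0$ be the first slot of $S$, and put $i_0=i(s_0)$ and $y^*=y_{i_0}$. Consider a point $(s,y)$ of the trace, with $i=i(s)$. A job of $R_{i_0}\setminus R_i$ of size at least $y$ satisfies $S(C'_j)<y\le p_j$. It therefore belongs to $A$ and is alive in $s_0$, so there are fewer than $m$ such jobs.

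Suppose $y>y^*$. All $i$-light jobs of size at least $y$ lie in $R_{i_0}$, so fewer than $m$ of them are missing from $R_i$. If any is missing, then $y\le y_i$, and (b) supplies $m$ such jobs in $R_i\setminus U_s$. Together with (a), this gives $N_{C'}(s,y)\ge N_C(s,y)$.

It remains to treat the heights up to $y^*$ when $y^*>0$. We have $\ell(S)\ge y^*$, since otherwise $L_{i_0}\subseteq A$, which would give $m$ jobs of $A$ alive in $s_0$. These heights contribute at least $\sum_{j\in R_{i_0}}\min\{p_j,y^*\}-my^*$ to $\int_SN_{C'}$, and at most $\sum_{j\in U_{s_0}}\min\{p_j,y^*\}$ to $\int_SN_C$. The jobs of $L_{i_0}$ have size at least $y^*$, and the other $i_0$-light jobs have size at most $y^*$. Hence (a), (b), and (c) show that the first quantity is at least the second. □

## 3 Lower bounds on robustness and approximation

Both constructions in this section use identical machines, whose speed is 1 when they are available and 0 otherwise.

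**Theorem 2.** *For every $m\ge4$ there is a job set such that every deterministic or random delivery order has, under some behavior of $m$ machines, expected cost at least $\frac18\log m$ times the optimum.*

*Proof.* Let $q=\lfloor\log_4m\rfloor$. For $h=1,\dots,q$, class $h$ has $4^h$ jobs of weight $4^{-h}$ and size $32^{-h}$. Let $\tau$ be large. In behavior $h$, one machine is available in $[0,p(J)-8^{-h}]$, then $4^h$ machines are available in the window $[\tau,\tau+32^{-h}]$, and one machine is available from $\tau^2$ on. Running class $h$ in the window gives cost at most $\tau+q+1$.

A schedule that finishes some job after $\tau^2$ has a ratio that tends to infinity with $\tau$. Every other schedule fills the window. Classes $h'<h$ can fill at most $1/3$ of it because they have too few jobs. Classes $h'>h$ can fill at most $1/7$ because their total size is too small. So at least half of class $h$ is delivered after $\tau$.

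For a given order, let $\sigma_h$ be the weight of the shortest suffix containing half of class $h$. The cost in behavior $h$ is at least $\sigma_h\tau$. These suffixes are nested, and the $i$-th shortest has weight at least $i/2$. Thus the average of the $\sigma_h$ is at least $(q+1)/4>\frac18\log m$. For a random order, some $h$ therefore has $\mathbb E[\sigma_h]>\frac18\log m$. Taking $\tau$ large completes the proof. □

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate $\sum_jw_jC_j$ within $(1-\varepsilon)\ln m$ on $m$ identical machines with given non-availability periods, preemption, and migration, where $m$ is part of the input.*

*Proof.* Consider a SET COVER instance with elements $1,\dots,N$ and sets $F_1,\dots,F_M$ that together cover all elements. Dinur and Steurer [7] proved that, for every $\varepsilon>0$, approximating SET COVER within $1-\varepsilon$ times the natural logarithm of the instance size is NP-hard. We use $m=M+N$ machines and jobs $u_1,\dots,u_M,v_1,\dots,v_N$. Put $b_k=(M+1)^{N-k}$ for $k\ge1$, and $b_0=0$.

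The machines are available in blocks $0,\dots,M$. Block 0 offers $M$ machines for time $\sum_kb_k$. Block $i\ge1$ has, for each $k\in F_i$, a period $(i,k)$ of length $b_k$ with $M-i+k+1$ machines.

Consider the following reference assignment. Block 0 runs $u_1,\dots,u_M$. Period $(i,k)$ runs $u_{i+1},\dots,u_M$ and $v_1,\dots,v_{k+1}$, where $v_{N+1}$ stands for an idle machine. The size of $u_i$ is the work it receives. The size of $v_k$ is the work it receives plus $b_k-b_{k-1}$. This is positive, because for $k\ge2$ the job runs in some period $(i,k-1)$.

We claim that $I\subseteq\{1,\dots,M\}$ is a cover if and only if the following deadlines are feasible: the end of block $i$ for $u_i$ with $i\in I$, the end of block $i-1$ for the other $u_i$, and the end of block $M$ for all $v_k$.

Let $I$ be a cover. For each $k$ choose $i\in I$ with $k\in F_i$. Replace $v_{k+1}$ by $u_i$ in period $(i,k)$. In a part of block 0 of length $b_k$ reserved for $k$, replace $u_i$ by $v_k$. Every job now receives exactly its size.

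Conversely, let $k$ be uncovered, and let $A=\{u_1,\dots,u_M,v_1,\dots,v_k\}$. These jobs need $b_k$ more work than the reference assignment gives them. They already occupy all machines in block 0 and in the periods $(i,k')$ with $k'<k$. In any other period $(i,k')$, the only further job of $A$ that can run is $u_i$. This requires $i\in I$ and hence $k'>k$. So $A$ gains at most $M\sum_{k'>k}b_{k'}=b_k-1$. This proves the claim.

Let $\Lambda$ be the total length of the blocks and $K=\lceil2m/\eta\rceil$ for a small constant $\eta>0$. Block 0 starts at time 0, and block $i\ge1$ starts at $K^i\Lambda$. All machines are available from $K^{M+2}\Lambda$ on, and none at any other time outside the blocks. Give $u_i$ weight $K^{-i}/\Lambda$ and each $v_k$ weight $K^{-M-1}/\Lambda$. All numbers have polynomial encoding length.

A cover $I$ yields a schedule of cost at most $|I|+2m/K\le(1+\eta)|I|$. In a schedule of cost $c<K$, each $u_i$ finishes by the end of block $i$ and each $v_k$ by the end of block $M$. Each $u_i$ that runs in block $i$ costs at least 1, so the claim gives a cover of size at most $c$. If $c\ge K$, then all $M$ sets form such a cover. The reduction thus preserves approximation ratios up to the factor $1+\eta$. □

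The deadlines in this proof are always nondecreasing along $u_1,\dots,u_M,v_1,\dots,v_N$. The hardness therefore persists when a near-optimal delivery order is known.

## 4 The offline problem

We now minimize $\sum_jf_j(C_j)$ for a given machine behavior. The functions $f_j$ are nondecreasing and left-continuous, and without loss of generality $f_j(0)=0$. It suffices to consider times up to a horizon by which one machine, starting at the last breakpoint, can process all jobs. We assume that the latest such time with $f_j\le c$ is computable in polynomial time for any given $c$. We also assume that a nonzero optimum lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Both assumptions hold for weighted completion times.

**The linear program.** Optimum zero is recognized by Lemma 1. Otherwise we try powers of two, in increasing order, as an upper bound $B$ on the optimum. For $i=0,\dots,\lceil\log n\rceil$, the latest time with $f_j\le2^iB/n$ is a *candidate* deadline for $j$, with *charge* $2^iB/n$. Form the slots from all candidates. If several candidates of a job give the same slot number, keep the cheapest. If $B$ is at least the optimum, rounding up an optimal solution gives feasible candidates of total charge at most $3B$.

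Let $\operatorname{Box}_j(c,c')$ be the set of points $(s,y)$ with $c<s\le c'$ and $0<y\le p_j$. Let $g_j(S;c,c')$ be the length of the trace of $S$ in this box. For $c\le c'$,
$$g_j(S;c,c')=\min\{p_j,S(c')\}-\min\{p_j,S(c)\}. \tag{4}$$
This is the decrease in the deficit of $S$ when the deadline of $j$ moves from $c$ to $c'$.

We use variables $x_{jc}\ge0$ for the candidates $c$ of job $j$, with $\sum_cx_{jc}=1$ and total charge at most $3B$. For each vector $a$ of candidates and each $S$ with $D:=\operatorname{def}_a(S)>0$, we require
$$\sum_{j,c}x_{jc}\min\{D,\ g_j(S;a_j,c)\}\ge D. \tag{5}$$
Feasible integral solutions satisfy (5), since they remove the whole deficit. Given any $x$ satisfying the other constraints, we will either round it or find a violated inequality (5).

Fix $\mu=1/50$. For $u\in(0,2]$, let $c_j(u)$ be the latest candidate $c$ with $2\sum_{c'\ge c}x_{jc'}\ge u$. The value $c$ is taken on a set of measure $2x_{jc}$, so
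$$\sum_j\int_0^2\operatorname{charge}(c_j(u))\,du\le6B. \tag{6}$$
Put $a_j=c_j(\mu)$. By (6), the vector $a$ has charge $O(B)$. A *strand* is a pair $(j,u)$ with $0<u\le\mu$. The *mass* of a set of strands is its measure in $u$, summed over the jobs. For a vector $d\ge a$ of candidates, let $G_d(s,y)$ be the mass of the strands with $(s,y)\in\operatorname{Box}_j(d_j,c_j(u))$.

We use the following theorem of Bansal and Pruhs [3] on weighted multi-cover, where points have integer demands and each set may be chosen once. Suppose that, for every $k$ and every subfamily of $N$ sets, the points lying in at most $k$ of these sets have only $O(Nk^{O(1)})$ different incidence patterns. Then a randomized polynomial-time algorithm finds a multi-cover whose expected weight is $O(1)$ times the optimum of the linear relaxation with variables in $[0,1]$.

**Lemma 2.** *Given $d\ge a$, one can compute in expected polynomial time candidates $d^+\ge d$, at additional charge $O(B)$, such that every point $(s,y)$ lies in at least $\lfloor G_d(s,y)/\mu\rfloor$ of the boxes $\operatorname{Box}_j(d_j,d_j^+)$.*

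*Proof.* For each candidate $c>d_j$ with preceding candidate $c^-$, take the set $\operatorname{Box}_j(c^-,c)$, weighted by the charge of $c$. Give it the fractional value $|\{u\le\mu:c_j(u)\ge c\}|/\mu$. This covers every point to the extent $G_d/\mu$. Successive charges at least double, so by (6) the fractional weight is $O(B)$. Only points whose height is a job size need to be considered.

Sweep over the slots with any $N$ of these boxes. The collection of boxes meeting the current slot changes at most $2N$ times, and a point lies in an initial segment of this collection sorted by nonincreasing height. Hence there are $O(Nk)$ patterns of depth at most $k$. Apply the theorem, repeating it until the weight is $O(B)$. Let $d_j^+$ be the latest chosen candidate of $j$, or $d_j$ if there is none. The sets of one job are disjoint, so the lemma follows. □

From now on, let
$$d:=a^+,\qquad G:=G_d,\qquad \hat G:=\min\{\mu,G\}.$$
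The *box of a strand* $(j,u)$ is $\operatorname{Box}_j(d_j,c_j(u))$. For a set $E$ of strands, $G^E(s,y)$ is the mass of those strands in $E$ whose box contains $(s,y)$. The next lemma says that $\hat G$ removes the remaining deficit with room to spare.

**Lemma 3.** *Suppose that (5) is not violated for $a$ and a slot set $Z$. Then every set $E$ of strands of mass at most 1 satisfies*
$$\operatorname{def}_d(Z)+\int_ZG^E\le\int_Z\hat G .$$

*Proof.* Let $D=\operatorname{def}_a(Z)$. If $D>0$, then by (5) the quantity $\min\{D,g_j(Z;a_j,c_j(u))\}$ integrates to at least $2D$ over all strands, and so to at least $D$ over those outside $E$. Hence $\int_Z(G_a-G^E)\ge D$. This also holds if $D\le0$.

Let $\beta(s,y)$ count the boxes $\operatorname{Box}_j(a_j,d_j)$ containing $(s,y)$. Each job has mass $\mu$, so $G_a\le\mu\beta+G$. Lemma 2 gives $G_a\le\mu\beta+\mu$. Thus $G_a\le\beta+\hat G$. Finally, $\int_Z\beta=D-\operatorname{def}_d(Z)$. □

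**A chain of cuts.** We sweep through a sequence of *events*: the jobs with $d_j=0$, then slot 1, then the jobs with $d_j=1$, then slot 2, and so on. Jobs are handled one at a time. For a set $Z$ of slots seen so far, put
$$V(Z):=\sum_{s\notin Z}m_s\ell_s-\sum_j(p_j-Z(d_j))^++\int_Z\hat G,$$
where the sums range over the slots and jobs seen so far. At the end, $V(Z)=\int_Z\hat G-\operatorname{def}_d(Z)$.

We keep the slots seen so far in a list, read from left to right. We also keep prefixes $K_1\supseteq\dots\supseteq K_m$ of the list, called *cursors*, which are initially empty. By convention, $K_0$ is the whole list and $K_k=\emptyset$ for $k>m$.

- At a slot event of width $k$, insert the slot immediately after $K_k$ and add it to $K_1,\dots,K_k$.
- At a job event, update $V$. Then, for $k=1,\dots,m$, replace $K_k$ by the longest minimizer of $V(Z)+(k-\frac12)\ell(Z)$ among the prefixes $Z\subseteq K_k$.

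The cursors remain nested. Indeed, if the new $K_k$ were a proper prefix of the new $K_{k+1}$, both would be eligible in both minimizations. Adding the two optimality inequalities would give $\ell(K_{k+1})\le\ell(K_k)$. Note also that an existing slot outside a cursor never enters it later.

If $Y$ is the set of slots to the left of $s$, the *slope* of $s$ is
$$h(s):=\bigl(V(Y)-V(Y\cup\{s\})\bigr)/\ell_s .$$
Averages of slopes are always weighted by length. At its insertion, $s$ has slope in $[m_s-\mu,m_s]$. A job event $j$ lowers the slope by
$$\lambda_j(s):=\min\{1,\ (p_j-\ell(Y))^+/\ell_s\}.$$

**Lemma 4.** *Later slot events do not lower $h(s)$. Over any sequence of consecutive events after the insertion of $s$, the net change of $h(s)$ is at most $\mu-(1-\mu)\sum_j\lambda_j(s)$, where the sum is over the jobs of the sequence.*

*Proof.* Let $Y$ be the set to the left of $s$ at the end of the sequence. A slot event $s'$ changes $\ell_sh(s)$ only if $s'\in Y$, and then it adds
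$$\int_{Y(s'-1)}^{Y(s')}\bigl(\hat G(s',y)-\hat G(s',y+\ell_s)\bigr)\,dy\ \ge0 .$$
On the slots of the sequence, write $G=G'+G''$, where $G'$ comes from jobs before the sequence and $G''$ from jobs within it. Put $F=\min\{\mu,G'\}$. The integrand is at most
$$\bigl[G''(s',y)-G''(s',y+\ell_s)\bigr]+\bigl[F(s',y)-F(s',y+\ell_s)\bigr].$$

A job $j$ contributes at most $\mu$ to the first bracket, and only at heights $y>Y(d_j)$ with $p_j-\ell_s<y\le p_j$. Its total contribution is therefore at most $\mu\ell_s\lambda_j(s)$.

On the slots of the sequence, $F$ is nonincreasing in both arguments. Let $\varphi(y)\in[0,\mu]$ be its value at height $y$ of the trace of $Y$, and put $\varphi=0$ above the trace. The second bracket is at most $\varphi(y)-\varphi(y+\ell_s)$, whose integral over an interval is at most $\mu\ell_s$. Subtracting the decreases at the job events proves the lemma. □

**Lemma 5.** *After every event, the following holds for every prefix $Z$.*

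*(i) If $1\le k\le m$ and $Z\subsetneq K_k$, the average slope of $K_k\setminus Z$ is at least $k-\frac12$.*

*(ii) If $1\le k\le m+1$ and $Z\supsetneq K_k$, the average slope of $Z\setminus K_k$ is at most $k-\frac12+\mu$.*

*Proof.* Statement (i) holds after a job event by the choice of $K_k$. A slot event lowers no slope, and a slot entering $K_k$ has slope at least $k-\mu$.

For (ii), a slot inserted outside $K_k$ had slope at most $k-1$ at that time. Every other slot outside $K_k$ belongs to a segment that $K_k$ dropped at some job event. The prefix $Z$ meets such a segment in an initial part. By the choice of the cursor, this part had average slope at most $k-\frac12$ when it was dropped. By Lemma 4, no slope has since risen by more than $\mu$. □

Fix a slot $t$ and consider the events after it. Call a cursor *anchored* if it contains one of the slots $1,\dots,t$. The anchored cursors are $K_1,\dots,K_\kappa$ for some $\kappa\ge0$, and $\kappa$ can only decrease, which happens only at job events. Let $\Gamma(t)$ be the set of jobs $j$ with $d_j\ge t$ for which $\kappa\ge1$ and $p_j>\ell(K_\kappa)$. Here $\kappa$ is taken just before the event $j$, and the cursor $K_\kappa$ just after it.

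**Lemma 6.** *At a job event after slot $t$ that is not in $\Gamma(t)$, no anchored cursor changes. Moreover, $|\Gamma(t)|\le3m$.*

*Proof.* Suppose an anchored cursor $K_k$ drops a segment at a job $j\notin\Gamma(t)$. The new cursors satisfy $p_j\le\ell(K_\kappa)\le\ell(K_k)$, so the event did not change the slopes in that segment. By Lemma 5(i), the old cursor is also a minimizer. It is longer, a contradiction.

For each of the $m$ positive values of $\kappa$, at most one job lowers $\kappa$ from that value. So it suffices to show that $\kappa$ cannot keep the same positive value throughout three jobs $j_1,j_2,j_3\in\Gamma(t)$. Suppose it does. Let $s$ be the first slot to the right of $K_{\kappa+1}$ just after $j_1$. Since $K_\kappa$ stays anchored and $K_{\kappa+1}$ is not anchored, $K_\kappa$ still contains $s$ just after $j_3$. Let $H$ be the suffix of $K_\kappa$ that begins with $s$ at that time.

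The slots of $H$ that were present just after $j_1$ then had average slope at most $\kappa+\frac12+\mu$, by Lemma 5(ii). Both $j_2$ and $j_3$ lower each of these slopes by 1. By Lemma 4, their average is now at most $\kappa-\frac32+4\mu$.

The other slots of $H$ were inserted to the right of $s$, so they have width at most $\kappa$. Job $j_3$ lowers their slopes by 1, which leaves at most $\kappa-1+2\mu$. Both bounds are below $\kappa-\frac12$, contradicting Lemma 5(i). □

Partition the slots after $t$ into *groups*. Two slots are in the same group if they have the same width and no job of $\Gamma(t)$ occurs between them. There are at most $m(3m+1)$ groups. For a prefix $Z$ of the final list, let $Z^{[t]}$ be the union of the groups that have at least half their length in $Z$. Among all unions of groups, it is closest to $Z\cap\{t+1,\dots,T\}$ in the length of the symmetric difference. The sets $Z^{[t]}$ are nested, so for fixed $t$ there are only $O(m^2)$ of them.

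**Sampling.** The next lemma lets one sample serve all vertical perturbations of a trace. For a step function $\delta$, let $\operatorname{Var}\delta$ be the sum of the absolute values of its jumps.

**Lemma 7.** *Let $R_e=I_e\times(-\infty,p_e]$ be at most $3m^2$ rectangles whose bases $I_e$ are subintervals of an interval $I$. Sample each independently with probability $L/m\le1$. There is a polynomial-time test that fails with probability at most $(2m)^{O(1)}e^{-L/8}$ and whose success implies the following. For every step function $\delta$ on $I$ there is a set $\mathrm{Top}$ of at most $m$ rectangles with*
$$\sum_{e\notin\mathrm{Top}}\mathrm{sh}_e\le m\,(4\,\mathrm{cov}+\operatorname{Var}\delta). \tag{7}$$
*Here $\mathrm{sh}_e$ is the measure of those $z$ for which $(z,z+\delta(z))$ lies in $R_e$ and in at most $m$ rectangles altogether, and $\mathrm{cov}$ is the measure of those $z$ for which it lies in a sampled rectangle.*

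*Proof.* Order the rectangles by nonincreasing $p_e$. Let $Q_e$ be the set of $z\in I_e$ at which $e$ is among the first $m$ rectangles whose base contains $z$. Put
$$q_e(\delta)=|\{z\in Q_e:z+\delta(z)\le p_e\}| .$$
Then $\mathrm{sh}_e\le q_e(\delta)$. Consider the sets of rectangles
$$\{e:q_e(y)>\theta\}\qquad\text{and}\qquad\{e:p_e-y\in Q_e\cap I'\}, \tag{8}$$
where $y$ is a real number, also read as a constant function, $\theta\ge0$, and $I'$ is an interval. Each $Q_e$ is a union of $O(m^2)$ intervals, and each $q_e(y)$ is piecewise linear in $y$ with $O(m^2)$ pieces. Thus there are $(2m)^{O(1)}$ sets (8), and a sweep over $y$ lists them.

Let $\mathcal S$ be the sample. The test checks two conditions. First, each $z$ lies in $Q_e$ for at most $2L$ sampled rectangles. Second, each set $F$ in (8) with $|F|\ge m$ satisfies $|F\cap\mathcal S|\ge L|F|/(2m)$. Chernoff bounds and a union bound give the failure probability. If the test succeeds, then for every $\delta$ and every set $F$ in (8),
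$$\sum_{e\in\mathcal S}q_e(\delta)\le2L\,\mathrm{cov},\qquad(|F|-m)^+\le\frac{2m}L|F\cap\mathcal S|. \tag{9}$$

Let $\bar\delta=\max\delta$, and let Top consist of the $m$ rectangles with largest $q_e(\bar\delta)$, or of all rectangles if there are fewer. Integrating (9) over $\theta$ gives
$$\sum_{e\notin\mathrm{Top}}q_e(\bar\delta)\le\frac{2m}L\sum_{e\in\mathcal S}q_e(\bar\delta). \tag{10}$$

The difference $q'_e=q_e(\delta)-q_e(\bar\delta)$ is the measure of those $y\in(\min\delta,\bar\delta)$ for which $z=p_e-y$ satisfies $z\in Q_e$ and $\delta(z)\le y$. For fixed $y$, the set $\{z:\delta(z)\le y\}$ is a union of intervals. Their number is at most the number of jumps of $\delta$ across $y$, which integrates over $y$ to $\operatorname{Var}\delta$. Applying (9) to each interval and integrating gives
$$\sum_eq'_e\le\frac{2m}L\sum_{e\in\mathcal S}q'_e+m\operatorname{Var}\delta .$$
Add this to (10) and use the first inequality of (9). □

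**The algorithm.** Each job $j$ has $m-1$ *tickets* $(j,i)$, $1\le i<m$. Ticket $(j,i)$ has deadline $c_j(i\mu/m)$ and box $\operatorname{Box}_j(d_j,c_j(i\mu/m))$. It *represents* the strands $(j,u)$ with $i\mu/m<u\le(i+1)\mu/m$, whose boxes are contained in its own. By (6), all tickets together have charge $O(mB)$. Let $L$ be a sufficiently large constant times $\log(2m)$.

**Algorithm P:**

1. Compute $a$, $d=a^+$, $d^+$, and the list. If (5) is violated for $a$ and some prefix of the final list, return that inequality.
2. If $L>m$, buy all tickets, declare that every slot fails, and go to Step 5. Otherwise, sample each ticket independently with probability $L/m$ and buy the sampled tickets.
3. For each slot $t$ and each set $Z'=Z^{[t]}$, run the test of Lemma 7 on the tickets of the jobs in $\Gamma(t)$, with $I=(0,\ell(Z')]$. A ticket of job $j$ with deadline $c$ is the rectangle $(Z'(d_j),Z'(c)]\times(-\infty,p_j]$. Slot $t$ *fails* if any of its tests fails.
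4. For each failed slot $t$, buy all tickets of all jobs with $d_j=t$.
5. Let $C_j$ be the latest among $d_j^+$ and the deadlines of the bought tickets of $j$. Return $C$.

The list and the sets $\Gamma(t)$ do not depend on the sample. So in Step 3 each slot fails with probability at most $1/m$. In either case of Step 2, each ticket is bought with probability at most $(L+1)/m$. Hence $C$ has expected charge $O(LB)$.

**Lemma 8.** *For every outcome of the sampling, the deadlines returned by Algorithm P are feasible.*

*Proof.* Fix $A\subseteq J$. We verify (2) in four steps.

*Step 1: a walk along the list.* During the sweep, let the *rank* $k$ be the number of jobs of $A$ not yet seen. At slot $s$ it equals $k_s=|\{j\in A:d_j\ge s\}|$. We maintain a prefix $P$, initially empty, with
$$K_{k+1}\subseteq P\subseteq K_k. \tag{11}$$
At a slot event, the walk *takes* $s$, that is, adds it to $P$, if and only if $m_s>k$. By the insertion rule, $P$ remains a prefix satisfying (11). After a job event, the walk *jumps* to the nearest prefix that satisfies (11) for the new rank and cursors. Let $Z$ be the final prefix.

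Let $y_s$ be the value of $\ell(P)$ just before slot $s$. The trace $\mathcal T$ of the walk consists of the points $(s,y)$ with $s$ taken and $y_s<y\le y_s+\ell_s$. We use three quantities:

- $\xi$ is the total length of all jumps.
- $X$ is the sum of $(p_j-\ell(P))^+$ over $j\notin A$, evaluated at the event $j$ before the jump.
- $U$ is the total length of the taken slots $s$ with $d_j<s\le C_j$ for some $j\in A$.

Consider $\Phi=V(P)+k\,\ell(P)$, which starts at 0 and ends at $V(Z)$. A slot event raises $\Phi$ by $\ell_s\min\{m_s,k_s\}$ plus the integral of $\hat G$ over the new part of $\mathcal T$. Before the jump, a job $j\in A$ lowers $\Phi$ by $\max\{p_j,\ell(P)\}\ge p_j$, and a job outside $A$ lowers it by its term in $X$. By Lemma 5, a jump lowers $\Phi$ by at least $\frac12-\mu$ times its length. Hence
$$V(Z)\le\sum_s\ell_s\min\{m_s,k_s\}+\int_{\mathcal T}\hat G-p(A)-X-(\tfrac12-\mu)\xi .$$
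In each slot counted by $U$, we have $m_s>k_s$ and an additional job of $A$ is alive under $C$. So the right-hand side of (2) is at least $\sum_s\ell_s\min\{m_s,k_s\}+U$. It therefore suffices to prove
$$\int_{\mathcal T}\hat G-V(Z)\le U+X+(\tfrac12-\mu)\xi. \tag{12}$$

*Step 2: a tested set close to the walk.* Let $t_0$ be the first slot such that, from its event on, $P$ always contains one of the slots $1,\dots,t_0$. Put $t_0=T+1$ if there is none. By minimality, every slot taken before $t_0$ is removed by some jump, so these slots have total length at most $\xi$. Since $P\ne\emptyset$ implies $k\le m$, at most $m$ jobs of $A$ have $d_j\ge t_0$.

Let $t\ge t_0$ be the first slot that does not fail, and put $Z'=Z^{[t]}$. If there is none, put $t=T+1$ and $Z'=\Gamma(t)=\emptyset$; all statements below about events after $t$ are then vacuous. After slot $t$, every cursor containing $P$ is anchored with respect to $t$.

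Consider a job $j\in A\setminus\Gamma(t)$ with $d_j\ge t$, and let $k\ge1$ be the rank before its event. Then $K_k$ is anchored, so $k\le\kappa$. The new rank is $k-1$, so after the jump
$$\ell(P)\ge\ell(K_k)\ge\ell(K_\kappa)\ge p_j. \tag{13}$$

Let $S$ be the set of taken slots after $t$, and let $S'$ be the union of the groups that meet $S$. Consider $s\in S'\setminus S$, of width $i$. The rank never rises, so a later slot $s'$ of the same group is taken. At $s$ we have $P\subseteq K_i$, so $K_i$ is anchored. It receives $s$ and, by Lemma 6, keeps it until $s'$. At $s'$ we have $P\supseteq K_i$. Thus $s$ is crossed by a jump.

It follows that $S$, $S'$, and $Z\cap\{t+1,\dots,T\}$ agree outside the slots crossed by jumps. These slots have total length at most $\xi$. Since $Z'$ is a union of groups closest to $Z\cap\{t+1,\dots,T\}$, we obtain
$$\ell(S\,\triangle\,Z')\le2\xi. \tag{14}$$

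On the interval $(Z'(s-1),Z'(s)]$ of each slot $s\in Z'$, define $\delta=y_s-Z'(s-1)$. On the slots of $S\cap Z'$, the value $z+\delta(z)$ is the height of the walk. A point of the walk in such a slot lies in the box of a ticket of $\Gamma(t)$ exactly when $(z,z+\delta(z))$ lies in the corresponding rectangle. The function $\delta$ changes only through jumps of the walk and slots of $S\triangle Z'$. Therefore $\operatorname{Var}\delta\le3\xi$. Let Top be the set of tickets given by Lemma 7 for $\delta$.

*Step 3: marking a short part of the trace.* We mark the following points $(s,y)$ of $\mathcal T$.

(a) Points in slots counted by $U$. They have length $U$.

(b) Points with $s>d_j$ and $y\le p_j$ for some job $j\notin A$, or for some $j\in A\setminus\Gamma(t)$ with $d_j\ge t$. They have length at most $X+\xi$. To see this, let $p^*$ be the largest size of such a job seen so far, and follow $(p^*-\ell(P))^+$. It falls at unit rate while the walk passes through these points. It rises by at most $X$ at the jobs outside $A$, and by at most $\xi$ at jumps. The other jobs, counted just after their jump, do not raise it, by (13).

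(c) Points in slots before $t_0$. They have length at most $\xi$.

(d) Points in slots of $S\setminus Z'$. They have length at most $2\xi$.

(e) Suppose the first stretch not marked by (a)–(d) begins in slot $s_0$ just above height $y^\circ$. Mark all later points of height at most $y^\circ$. The walk can return below $y^\circ$ only by jumping, so these points have length at most $\xi$.

The marked points have total length at most $U+X+5\xi$. Every point of $\mathcal T$ in a box $\operatorname{Box}_j(d_j,C_j)$ is marked by (a) or (b). Together with (14), this shows that the quantity cov of Lemma 7 is at most $U+X+3\xi$. Since $C\ge d^+$, Lemma 2 also shows that $G<\mu$ at every unmarked point. Such a point lies in fewer than $m$ ticket boxes, because $i$ tickets of one job containing it imply strands of mass $i\mu/m$ containing it.

*Step 4: the unmarked points.* Let $E$ consist of the following three sets of strands, each of mass at most $\mu$:

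- the strands with $d_j<t_0$ whose box contains the points just above $y^\circ$ in slot $s_0$ (none if (a)–(d) mark everything);
- the strands $(j,u)$ with $j\in A$, $d_j\ge t_0$, and $u\le\mu/m$;
- the strands represented by the tickets in Top.

Let $(j,u)\notin E$ be a strand whose box contains an unmarked point $(s,y)$. By (b), $j\in A$. By (c) and (e), $s\ge s_0\ge t_0$ and $y>y^\circ$. So $d_j<t_0$ would put the strand into the first set. Hence $d_j\ge t_0$ and $u>\mu/m$, and the strand is represented by a ticket whose box contains $(s,y)$. This ticket was not bought, so $d_j\ge t$. By (b) and (d), $j\in\Gamma(t)$ and $s\in Z'$. The ticket is therefore one of the tested rectangles, and it is not in Top.

Each ticket represents mass $\mu/m$. By (7), the strands outside $E$ thus contribute at most
$$\mu(4\,\mathrm{cov}+\operatorname{Var}\delta)\le\mu(4U+4X+15\xi)$$
to the integral of $G$ over the unmarked points.

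For a strand $(j,u)\in E$, follow $g_j(P;d_j,c_j(u))$ during the sweep. At a slot event it grows by the length of the new part of $\mathcal T$ in the box of the strand. By (4), a jump changes it by at most the length of the jump. So $\mathcal T$ has at most $\xi$ more length in this box than the trace of $Z$. Step 1 of the algorithm found no violated inequality, so Lemma 3 gives
$$\int_{\mathcal T}G^E\le\int_ZG^E+3\mu\xi\le V(Z)+3\mu\xi .$$

Use $\hat G\le\mu$ on the marked points and $\hat G\le G$ on the others. We obtain
$$\int_{\mathcal T}\hat G-V(Z)\le\mu(U+X+5\xi)+\mu(4U+4X+15\xi)+3\mu\xi=\mu(5U+5X+23\xi).$$
With $\mu=1/50$, this implies (12). □

We can now prove our main result.

**Theorem 4.** *Consider preemptive scheduling, with migration and without release dates, on $m$ machines with given piecewise constant speeds. There is a randomized algorithm with expected polynomial running time that always returns a schedule of cost $O(\log m)$ times the optimum. This holds for $\sum_jw_jC_j$ and for all cost functions satisfying the assumptions at the start of this section.*

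*Proof.* For each $B$, run the ellipsoid method on the linear program, checking the constraints other than (5) directly. At a point that satisfies them, call Algorithm P. If it returns an inequality, continue with that inequality. Otherwise, repeat Steps 2–5 until the charge is at most twice our bound $O(LB)$ on its expectation. This takes at most two attempts in expectation. By Lemmas 8 and 1, we obtain a schedule whose cost is at most its charge.

If $B$ is at least the optimum, the linear program is feasible, so the ellipsoid method cannot end by declaring it empty. The procedure therefore returns a schedule for some $B$ less than twice the optimum. □

By Theorem 3, this ratio is best possible up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for weighted completion times on identical machines.
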